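\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\title{Vanishing viscosity selection for stationary Mean Field Games with local couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary Mean Field Games on the two dimensional torus, with a power-like Hamiltonian of any exponent and an increasing local coupling. Without viscosity the density is unique, but if its support has several components the value function is not. Assuming that the boundary of this support is nondegenerate, we prove that the value functions converge uniformly as the viscosity vanishes, and we identify the limit. It is the only solution for which, however the components are split into two groups, the exponentially small flows of agents in the two directions have the same rate. These rates come from an action of Freidlin--Wentzell type, which must be corrected along the shocks of the value function by a one dimensional eigenvalue problem. No assumption is made on the set of shocks. Next, we show that the finite difference scheme of Achdou and Capuzzo-Dolcetta obeys a different selection rule, which depends on the ratio between the mesh step and the viscosity. The scheme can recover the correct density and still converge to a wrong value function, even for the quadratic Hamiltonian.
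\end{abstract}

\section{Introduction}

Mean Field Games (MFG) were proposed by Lasry and Lions \cite{LL07} and by Huang, Malham\'e and Caines \cite{HMC} as limits of differential games with many small and interchangeable players. For a long time average cost, an equilibrium consists of a value function $u$, an ergodic constant $\lambda$ and a density $m$. They solve a Hamilton--Jacobi--Bellman (HJB) equation coupled with a Fokker--Planck (FP) equation.

Let $q>1$, $q':=q/(q-1)$ and $H(p):=|p|^{q'}/q'$. Given a potential $V$, an increasing function $g$ and a viscosity $\nu\geq0$, the system studied here is
\begin{equation}\label{mfg}
\begin{array}{rcl}
-\nu\Delta u+H(\nabla u)-\lambda&=&V(x)+g(m)\quad\text{in }\TT^2,\\[3pt]
-\nu\Delta m-\operatorname{div}\big(m\nabla H(\nabla u)\big)&=&0\quad\text{in }\TT^2,\\[3pt]
m\geq0,\quad \int_{\TT^2}m\dd x=1,&&\int_{\TT^2}u\dd x=0.
\end{array}
\end{equation}
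Brice\~no-Arias, Kalise and Silva \cite{BKS} gave a variational treatment of the finite difference scheme of \cite{ACD} for \eqref{mfg}, together with proximal algorithms that remain efficient when $\nu$ is small or zero. Their work raises the question of what is being computed in this regime. For $m$ and $\lambda$ the answer is clear, since the first order system determines both \cite{CG}. It does not determine $u$. If the population occupies $N$ disjoint regions, which we call \emph{islands}, then $u$ is constant on each of them, and the $N-1$ differences between these constants range over a set with nonempty interior. These differences decide towards which island an agent placed in the empty region will move.

The available results on the limit $\nu\downarrow0$ do not settle this point. For time-dependent MFG with local couplings, stability is proved in \cite{CGPT} and rates are given in \cite{TZ}, but $u$ is identified only where $m>0$. For stationary MFG, examples of non-uniqueness are given in \cite{GNP}, concentration for aggregating couplings is studied in \cite{CC}, and the selection problems in \cite{GMT,Te} concern a vanishing discount. If $q=2$, the Hopf--Cole formula says that $m$ is proportional to $e^{-u/\nu}$, so all islands receive the same value. This reduction extends to $q\neq2$ for radial solutions and on an interval \cite{Ci}, but in general the optimal diffusion is not reversible. For a single ergodic HJB equation, selection theorems are known when the Aubry set consists of finitely many hyperbolic pieces \cite{JKM,Be,AIPS}; see also \cite{MNT}. There the choice is made by second order information at these pieces. In \eqref{mfg} the Aubry set has interior, and all its components must stay populated.

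The aim of this work is to solve the selection problem for \eqref{mfg}, for every $q>1$ and any number of islands. To our knowledge this was open for all $q\ne2$. We attach to each first order solution $u$ a cost $S_u(A,E)$ for travelling from a set $A$ to a set $E$. We call $u$ \emph{balanced} if, for every splitting of the islands into two groups, the costs of the two crossings are equal. Theorem \ref{main} states that there is exactly one balanced solution $u$, that $u_\nu\to u$ uniformly, and that $-\nu\log m_\nu$ converges to the cost of leaving the islands. Thus the value function is selected by the exponentially small part of the density.

The picture of rare transitions comes from Freidlin and Wentzell \cite[Chapter 6]{FW}. It is used in \cite{GH} to select weak KAM solutions when the drift is given. Here the drift $-\nabla H(\nabla u_\nu)$ is an unknown, and in the limit it jumps across the shocks of $u$, a set which need not be a finite union of curves. Moreover, the cost of moving along a shock depends on the viscous layer inside it, and can be strictly lower than the classical formula predicts (Remark \ref{slide}). Large deviations with a drift that jumps across a given hyperplane are studied in \cite{ChS}, and the idea of computing an interface condition from a cell problem appears in \cite{GIM}. We avoid any global description of the shocks by using a derivative of $u_\nu$ as the coordinate across the layer. Our balance condition is a nonlinear version of the max-balancing of weighted graphs \cite{SS}.

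We then return to the scheme of \cite{ACD,BKS}, which converges for fixed $\nu>0$ when the solution is smooth \cite{ACCD}. For one dimensional data we compute its limit when the mesh step $h$ and $\nu$ vanish together (Theorem \ref{scheme}). The density and the ergodic constant are always correct, but the value function depends on $\lim h/\nu$. Such regimes are used in practice: \cite[Test 3]{BKS} reaches $h/\nu=20$. For a single Hamilton--Jacobi equation, Soga \cite{So} showed that finite differences and viscosity can select different solutions.

The article is organized as follows. In Section \ref{s2} we describe the first order solutions, define the action, and prove that at most one solution is balanced. In Section \ref{s3} we compute the transition costs of the optimal diffusion and prove the convergence theorem. Section \ref{s4} deals with the finite difference scheme. The estimates that are uniform in $\nu$ are proved in the Appendix.

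\section{First order MFG and balanced solutions}\label{s2}

In this section we study the limit problem. A \emph{curve} is a Lipschitz map from $[0,1]$ to $\TT^2$. We write $a^\pm:=\max\{\pm a,0\}$, and $C,c>0$ denote constants independent of $\nu$.

\subsection{Assumptions and first order solutions}

We make two assumptions throughout the paper.

\smallskip\noindent{\bf(H1)} $V\in C^2(\TT^2)$ and $g(m)=m^\alpha g_1(m)$, where $\alpha>0$, $g_1\in C^2([0,+\infty[)$ and $g_1(0)>0$. Moreover, $g'>0$ in $]0,+\infty[$ and $g(+\infty)=+\infty$.
\smallskip

All the couplings $V+m^\alpha$ are included, and no upper bound on the growth of $g$ is imposed. There is a unique $\lambda_0$ such that $m_0:=g^{-1}((V+\lambda_0)^-)$ has mass one. We set
$$W:=(V+\lambda_0)^+=V+\lambda_0+g(m_0),\qquad \varrho:=(q'W)^{1/q'},\qquad K:=\{W=0\}.$$

\noindent{\bf(H2)} $\nabla V\neq0$ on $\{V+\lambda_0=0\}$.
\smallskip

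Hence $K$ is the closure of $\{m_0>0\}$, and it is a disjoint union of compact connected $C^2$ domains $K_1,\dots,K_N$, the islands. Let $d$ be the distance obtained by minimizing $\int\varrho(\gamma)|\dot\gamma|$ over curves. The viscosity solutions of
\begin{equation}\label{eik}
H(\nabla u)=W\quad\text{in }\TT^2
\end{equation}
are exactly the functions
$$u=\min_i\{c_i+d(\cdot,K_i)\},\qquad |c_i-c_j|\leq d(K_i,K_j),$$
and $u=c_i$ on $K_i$ (see \cite{FS}). Since $m_0\nabla u=0$, each of them, normalized to have zero mean, solves \eqref{mfg} with $\nu=0$ together with $(m_0,\lambda_0)$. For $I\subset\{1,\dots,N\}$ we put $K_I:=\bigcup_{i\in I}K_i$ and $u_I:=\min_{i\in I}\{c_i+d(\cdot,K_i)\}$.

We recall from \cite[Chapters 3--5]{CS} some properties of a solution $u$ outside $K$. It is locally semiconcave, and its superdifferential $D^+u(x)$ is the convex hull of a subset of the circle of radius $\varrho(x)$. Its derivative at $x$ in a direction $\xi$ is $\min\{p\cdot\xi\,;\,p\in D^+u(x)\}$. If $x_n\to x$ from the direction $\xi$, every cluster point of a sequence $p_n\in D^+u(x_n)$ attains this minimum. Finally, $D^+u(x)$ has dimension two for at most countably many $x$.

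We say that $x\notin K$ is \emph{regular} if $D^+u(x)$ is a point, and a \emph{shock point} if it is a chord of the circle. A pair $(x,\xi)$ with $\xi\neq0$ is \emph{admissible} if $x$ is regular, or if $x$ is a shock point and $\xi$ is orthogonal to the chord. Along a curve $\gamma$, the function $u\circ\gamma$ is differentiable a.e., and $\dot\gamma=0$ a.e.\ on the preimage of a countable set. Therefore
\begin{equation}\label{ae}
(\gamma(t),\dot\gamma(t))\text{ is admissible for a.e.\ $t$ such that $\gamma(t)\notin K$ and $\dot\gamma(t)\neq0$.}
\end{equation}
At these times $(u\circ\gamma)'=p\cdot\dot\gamma$ for every $p\in D^+u(\gamma)$.

\subsection{The action of a curve}

Let $x$ be a shock point, let $e$ be a unit vector parallel to the chord and let $\tau$ be a unit vector orthogonal to it. Then $D^+u(x)=\{p(z)\,;\,|z|\leq a\}$, where $p(z):=p_0\tau+ze$, $a>0$ and $p_0^2+a^2=\varrho(x)^2$. Define the even functions
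$$G(z):=W(x)-H(p(z)),\qquad Q_\theta(z):=\theta^2-\theta\,\nabla H(p(z))\cdot\tau .$$
The function $G$ is concave, it vanishes at $\pm a$, and $k:=-G'(a)=a\varrho(x)^{q'-2}>0$. By Hardy's inequality we can set
\begin{equation}\label{Lambda}
\Lambda(\theta):=\sup\Big\{\int_{-a}^a\Big(\frac{Q_\theta\chi^2}{G^2}-|\chi'|^2\Big)\dd z\ ;\ \chi\in H^1_0(-a,a),\ \int_{-a}^a\frac{\chi^2}{G^2}\dd z=1\Big\}.
\end{equation}
For $\mu\in\RR$, with $\Xi:=\theta\tau+\mu ze$, we also need the operators
$$\A_{\theta,\mu}\psi:=G^2\psi''-2\mu zG\psi'+Q_{\theta,\mu}\psi,\qquad Q_{\theta,\mu}:=|\Xi|^2-\nabla H(p(z))\cdot\Xi-\mu G .$$
Note that $Q_{\theta,0}=Q_\theta$. If $\omega>0$ solves $G\omega'=-\mu z\omega$ in $]-a,a[$, a direct computation gives
\begin{equation}\label{conj}
\A_{\theta,0}(\omega\psi)=\omega\,\A_{\theta,\mu}\psi .
\end{equation}

\begin{lemma}\label{cell}
The following assertions hold.\\
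{\rm(i)} $\Lambda$ is convex, $\Lambda(0)<0$ and $\Lambda(\theta)\geq Q_\theta(a)-k^2/4$.\\
{\rm(ii)} If $\Lambda(\theta)<\eps$, there exist $\mu\in\RR$ and a positive $\psi\in C^2(\RR)$ such that $\A_{\theta,\mu}\psi<\eps\psi$ in $[-a,a]$.\\
{\rm(iii)} If $\Lambda(\theta)>\eps$, there exist $a'\in\,]0,a[$ and $\psi\in C([-a',a'])$, vanishing at $\pm a'$, which in $]-a',a'[$ is positive, of class $C^2$, and satisfies $\A_{\theta,0}\psi-\eps\psi\geq c(\psi+|\psi'|+|\psi''|)$.
\end{lemma}

\begin{proof}
$\Lambda$ is a supremum of convex functions, and Hardy's inequality gives $\Lambda(0)<0$. Let $\eps'>\Lambda(\theta)$ and let $\chi$ be the even solution of $\A_{\theta,0}\chi=\eps'\chi$ with $\chi(0)=1$. It has no zero in $]-a,a[$, since its restriction between two zeros would give the value $\eps'$ in \eqref{Lambda}. The endpoint $a$ is a regular singular point of this equation, with exponents
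$$\kappa_\pm=\tfrac12\pm k^{-1}\big(k^2/4-Q_\theta(a)+\eps'\big)^{1/2}.$$
They are real because $\chi$ does not oscillate. As $\eps'>\Lambda(\theta)$ is arbitrary, we obtain (i), and then $\kappa_-<1/2<\kappa_+$.

For (ii), take $\eps'\in\,]\Lambda(\theta),\eps[$. If $\chi$ were of order $(a-|z|)^{\kappa_+}$, it would belong to $H^1_0$ and give the value $\eps'$ in \eqref{Lambda}. So it is of order $(a-|z|)^{\kappa_-}$. Choose $\mu=k/(2a)$. Then $\omega$ is of order $(a-|z|)^{1/2}$ and $Q_{\theta,\mu}(\pm a)=Q_\theta(a)-k^2/4<\eps'$. The function $\psi_1:=\chi/\omega$ solves $\A_{\theta,\mu}\psi_1=\eps'\psi_1$ and tends to $+\infty$ at $\pm a$. Fix $A$ such that $Q_{\theta,\mu}<\eps'$ where $\psi_1>A$. Let $\Theta$ be smooth, concave, equal to the identity on $[0,A]$ and constant on $[2A,+\infty[$. Then $\psi:=\Theta(\psi_1)$, extended by a constant, satisfies
$$\A_{\theta,\mu}\psi\leq\eps'\psi_1\Theta'(\psi_1)+Q_{\theta,\mu}\big(\Theta(\psi_1)-\psi_1\Theta'(\psi_1)\big)\leq\eps'\psi .$$

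For (iii), choose $a'$ such that the principal Dirichlet eigenvalue $\eps'$ of $\A_{\theta,0}$ on $[-a',a']$ exceeds $\eps$, and let $\chi>0$ be the eigenfunction. For $\psi:=\chi^{1+\delta}$ we have
$$\A_{\theta,0}\psi=\big[\eps'+\delta(\eps'-Q_\theta)+\delta(1+\delta)G^2(\chi'/\chi)^2\big]\psi,\qquad \psi+|\psi'|+|\psi''|\leq C\big[1+(\chi'/\chi)^2\big]\psi .$$
It suffices to take $\delta>0$ small.
\end{proof}

For $\eps\in[0,1]$ we now define a Lagrangian $\ell^\eps_u(x,\xi)$. If $x$ is regular and $b:=-\nabla H(\nabla u(x))$, we set
\begin{equation}\label{reg}
\ell_u^\eps(x,\xi):=\max\{\vartheta\cdot\xi\,;\,\vartheta\in\RR^2,\ |\vartheta|^2+b\cdot\vartheta\leq\eps\}=\tfrac12\big(|\xi|\sqrt{|b|^2+4\eps}-b\cdot\xi\big).
\end{equation}
If $x$ is a shock point and $(x,\xi)$ is admissible, we take $\tau=\xi/|\xi|$ and set
\begin{equation}\label{sho}
\ell^\eps_u(x,\xi):=\theta_\eps|\xi|,\qquad\text{where $\theta_\eps$ is the positive solution of }\Lambda(\theta)=\eps .
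\end{equation}
For all other pairs, and in particular for $x\in K$, we set $\ell^\eps_u=0$. By Lemma \ref{cell}(i), $\theta_\eps$ is well defined and continuous in $\eps$, and \eqref{sho} is at most the value given by \eqref{reg} for $b=-\nabla H(p(a))$. Hence $\ell_u^\eps\leq C|\xi|$ and $\ell^\eps_u\downarrow\ell^0_u$ as $\eps\downarrow0$.

The \emph{action} of a curve is $\int_0^1\ell^0_u(\gamma,\dot\gamma)\dd t$. We denote by $S_u(A,E)$ the infimum of the action over the curves going from $A$ to $E$.

\begin{lemma}\label{bounds}
There is $c>0$, depending only on $q$, such that for $(x,\xi)$ admissible and $p\in D^+u(x)$,
$$c\,\varrho^{q'-2}\big(\varrho|\xi|+p\cdot\xi\big)\leq\ell^0_u(x,\xi)\leq\tfrac12\varrho^{q'-2}\big(\varrho|\xi|+p\cdot\xi\big),\qquad \varrho=\varrho(x).$$
\end{lemma}

\begin{proof}
Only the lower bound at a shock point needs a proof. Let $\theta=\mu(\varrho+p_0)$ and $\bar p=-\varrho\tau$, so that $\Xi=\mu(p(z)-\bar p)$ and $H(\bar p)=W(x)$. Then
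$$Q_{\theta,\mu}=\mu^2|p(z)-\bar p|^2-\mu\big[H(\bar p)-H(p(z))-\nabla H(p(z))\cdot(\bar p-p(z))\big].$$
Since $|p(z)|\leq|\bar p|=\varrho$, the bracket is at least $c\varrho^{q'-2}|p(z)-\bar p|^2$. With $\mu=c\varrho^{q'-2}$, \eqref{conj} gives $\A_{\theta,0}\omega\leq0$. Multiplying by $\chi^2/(G^2\omega)$, with $\chi$ compactly supported, and integrating by parts, we get $\Lambda(\theta)\leq0$. Thus $\theta_0\geq\theta$.
\end{proof}

\begin{remark}\label{slide}
The upper bound in Lemma \ref{bounds} is the classical Freidlin--Wentzell cost, computed on either side of the shock. For $q=2$ the proof allows $c=1/2$, so the shocks play no role. On the other hand, if $p_0=0$, the choice of $\chi$ proportional to $G$ in \eqref{Lambda} gives $\theta_0\leq\varrho^{q'-1}/\sqrt{2q'-1}$. This is strictly below the classical value $\varrho^{q'-1}/2$ when $q'>5/2$.
\end{remark}

\subsection{Uniqueness of balanced solutions}

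We say that a solution $u$ of \eqref{eik} is \emph{balanced} if
\begin{equation}\label{bal}
S_u(K_I,K_{I^c})=S_u(K_{I^c},K_I)\quad\text{for every nonempty }I\subsetneq\{1,\dots,N\}.
\end{equation}
The next lemma identifies the points from which a group of islands is reached at no cost.

\begin{lemma}\label{basin}
Let $u$ solve \eqref{eik} and let $J\neq\emptyset$.\\
{\rm(i)} If $u(y)=u_J(y)$, then $S_u(y,K_J)=0$.\\
{\rm(ii)} For each $t>0$ there is $\eta>0$ such that $S_u(y,K_J)\geq\eta$ whenever $u_J(y)-u(y)\geq t$.
\end{lemma}

\begin{proof}
(i) Let $u(y)=c_j+d(y,K_j)$ with $j\in J$. For every $\eta>0$, an almost minimizing curve from $y$ to $K_j$ satisfies $\int(\varrho|\dot\gamma|+(u\circ\gamma)')\leq\eta$, and the integrand is nonnegative. By Lemma \ref{bounds}, its action outside the $\delta$-neighborhood of $K$ is at most $C_\delta\eta$. The part between its first and last visits to the $\delta$-neighborhood of an island can be replaced by a curve through that island, with action at most $C\delta$. After at most $N$ replacements we get $S_u(y,K_j)\leq C_\delta\eta+CN\delta$. Let $\eta\to0$ and then $\delta\to0$.

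(ii) The function $u_J-u$ vanishes on $K_J$ and takes finitely many values on $K$. Let $0<t_1<t_2<t$ be such that $[t_1,t_2]$ contains none of them. A curve from $y$ to $K_J$ must lower $u_J-u$ from $t_2$ to $t_1$ inside the compact set $\{t_1\leq u_J-u\leq t_2\}$, which does not meet $K$. In this set, Lemma \ref{bounds} gives
$$((u-u_J)\circ\gamma)'\leq(u\circ\gamma)'+\varrho|\dot\gamma|\leq C\ell^0_u(\gamma,\dot\gamma).$$
The result follows by integration.
\end{proof}

\begin{proposition}\label{uniq}
Two balanced solutions differ by a constant.
\end{proposition}

\begin{proof}
We first show that $S_u(K_i,K_j)>0$ for $i\neq j$ if $u$ is balanced. By Lemma \ref{basin}(ii), $S_u(K_i,K_j)=0$ implies $c_i=c_j+d(K_i,K_j)>c_j$. If this happens, \eqref{bal} applied to $I=\{l\,;\,c_l\leq c_j\}$ yields $l\in I$ and $l'\notin I$ with $S_u(K_l,K_{l'})=0$. Then $c_l>c_{l'}$, which is impossible.

Let $u$ and $\tilde u$ be balanced, and suppose that $\delta_i:=c_i-\tilde c_i$ is not constant. Call \emph{classes} the level sets of $i\mapsto\delta_i$, and write $\delta_I$ for the value on the class $I$. Let $s>0$ be the smallest of the numbers $S_u(K_I,K_J)$ and $S_{\tilde u}(K_I,K_J)$ over all pairs of distinct classes. By symmetry we may assume that it is attained by $S_u$. Apply \eqref{bal} to a set $\{i\,;\,\delta_i<t\}$ which separates the two classes attaining it. We obtain classes $I$ and $J$ with
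$$\delta_I<\delta_J\qquad\text{and}\qquad S_u(K_I,K_J)=s .$$

Consider the open sets $D:=\{u_I<u_{I^c}\}$ and $\tilde D:=\{\tilde u_I<\tilde u_{I^c}\}$, which do not meet $K_J$. By Lemma \ref{basin}(i) and the definition of $s$,
$$S_u(K_I,\TT^2\setminus D)\geq s,\qquad S_{\tilde u}(K_I,\TT^2\setminus\tilde D)\geq s .$$
In particular $K_I\subset D\cap\tilde D$. In $D\cap\tilde D$ we have $u-\tilde u=\delta_I$, and so $\ell^0_u=\ell^0_{\tilde u}$. Take any curve from $K_I$ to $K_J$, and let $y$ be its first point outside $D\cap\tilde D$. Its action up to $y$ is at least $s$. Moreover $u(y)=u_I(y)$ and $\tilde u_I(y)\leq\tilde u_J(y)$, whence
$$u_J(y)-u(y)=\tilde u_J(y)-\tilde u_I(y)+\delta_J-\delta_I\geq\delta_J-\delta_I>0 .$$
By Lemma \ref{basin}(ii), the rest of the curve has action at least some $\eta>0$ independent of the curve. This gives $S_u(K_I,K_J)\geq s+\eta$, a contradiction.
\end{proof}

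\section{The vanishing viscosity limit}\label{s3}

In this section we prove that every cluster point of the viscous value functions is balanced.

\subsection{Uniform estimates and local structure}

The proof of the following result is given in the Appendix.

\begin{proposition}\label{apriori}
For $\nu>0$ small, \eqref{mfg} has a unique solution $(u_\nu,m_\nu,\lambda_\nu)$ with $u_\nu\in C^3$ and $0<m_\nu\in C^1$. It satisfies
$$m_\nu+|\nabla u_\nu|+\nu|\nabla\log m_\nu|\leq C,$$
and the functions $y\mapsto\nabla u_\nu(\nu y)$ are bounded in $C^{1,\beta}(\RR^2)$ for some $\beta>0$. Moreover, $m_\nu\to m_0$ in $L^1$ and $\lambda_\nu\to\lambda_0$ as $\nu\downarrow0$.
\end{proposition}

Set
$$f_\nu:=V+\lambda_\nu+g(m_\nu),\qquad b_\nu:=-\nabla H(\nabla u_\nu),\qquad \LL_\nu:=\nu\Delta+b_\nu\cdot\nabla .$$
From now on we fix a sequence $\nu\downarrow0$ along which $u_\nu\to u$ and $-\nu\log m_\nu\to v$ uniformly. We have $v\geq0$. We also have $v=0$ on $K$, since every ball centered in $K$ has positive limit mass.

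As $f_\nu\to W$ in $L^1$, convexity gives $H(\nabla u)\leq W$ a.e., so $u$ is a viscosity subsolution of \eqref{eik}. It is a supersolution because $f_\nu\geq V+\lambda_\nu$ and $H\geq0$. Hence Section \ref{s2} applies to $u$.

The HJB equation and the convexity of $H$ give, for every smooth $\phi$,
\begin{equation}\label{lyap}
\LL_\nu(u_\nu-\phi)\leq H(\nabla\phi)-f_\nu-\nu\Delta\phi .
\end{equation}
Let $X$ be the diffusion with generator $\LL_\nu$. Its invariant density is $m_\nu$. If $\Psi>0$ satisfies $\nu\LL_\nu\Psi\leq\eps\Psi$ in an open set, then $e^{-\eps t/\nu}\Psi(X_t)$ is a supermartingale until $X$ leaves that set. In $\RR^2$ this applies to $\Psi=e^{\pm\kappa x_j/\nu}$ with $\kappa=\kappa(\eps)>0$ small. So the first time $\sigma^r$ at which $X$ is at distance $r$ from its starting point satisfies
\begin{equation}\label{exit}
\EE_x[e^{-\eps\sigma^r/\nu}]\leq4e^{-c_\eps r/\nu}\qquad(\eps>0).
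\end{equation}
In particular, $\PP_x(\sigma^r\leq c_1r/2)$ is exponentially small in $1/\nu$.

\begin{lemma}\label{small}
We have $v>0$ outside $K$.
\end{lemma}

\begin{proof}
Let $x\notin K$. Choose $\phi\in C_c^\infty(\TT^2\setminus K)$ with $H(\nabla\phi)\leq W/2$ and such that $t:=(u-\phi)(x)$ is none of the values $c_i$ of $u$ on $K$. Take $\eta>0$ with $|t-c_i|>2\eta$ for all $i$, and put $Z:=u_\nu-\phi$. For small $\nu$, the set $\{|Z-t|\leq\eta\}$ stays at a fixed distance from $K$. By \eqref{lyap}, $\LL_\nu Z\leq-c$ there.

Let $F\geq0$ be Lipschitz, supported in $[t-\eta,t+\eta]$, equal to $e^{\kappa(s-t+\eta)/\nu}-1$ for $s\in[t-\eta,t+\eta/2]$, and nonincreasing afterwards. Then $\nu F'\leq\kappa(F+1)$. Testing the FP equation with a primitive of $F$ composed with $Z$, we obtain
$$0=\int m_\nu\big(F(Z)\LL_\nu Z+\nu F'(Z)|\nabla Z|^2\big)\leq\int m_\nu\big(-cF(Z)+C\kappa(F(Z)+1)\big).$$
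For $\kappa=c/(2C)$ this gives $\int m_\nu F(Z)\leq1$. Since $F(Z)\geq e^{\kappa\eta/(2\nu)}-1$ in a fixed neighborhood of $x$, we get $v(x)\geq\kappa\eta/2$.
\end{proof}

It follows that $g(m_\nu)$ and its gradient are exponentially small on compact subsets of $\TT^2\setminus K$.

\begin{lemma}\label{layer}
Let $x\notin K$ and $x_\nu\to x$.\\
{\rm(i)} Every cluster point of $\nabla u_\nu(x_\nu)$ belongs to $D^+u(x)$.\\
{\rm(ii)} If $x$ is a shock point and $z_\nu:=e\cdot\nabla u_\nu$, then $\nu D^2u_\nu+G(z_\nu)\,e\otimes e$ and $\nu\LL_\nu z_\nu$, evaluated at $x_\nu$, tend to zero.
\end{lemma}

\begin{proof}
(i) Fix $r$ with $\bar B(x,3r)\cap K=\emptyset$, and $T>0$ such that $\PP_{x_\nu}(\sigma^r\leq T)$ is exponentially small. Start $X$ at $x_\nu$ and, for $|y|\leq r$, let $Y_t:=X_t+(1-t/T)y$. It\^o's formula and Young's inequality yield
$$u_\nu(x_\nu+y)\leq\EE\Big[\int_0^T\Big(\frac1q\Big|b_\nu(X_t)-\frac yT\Big|^q+f_\nu(Y_t)\Big)\dd t+u_\nu(X_T)\Big],$$
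with equality for $y=0$. The contribution of $g(m_\nu)$ is exponentially small. Expanding the other terms in $y$, we find $P_\nu\in\RR^2$ such that
$$u_\nu(x_\nu+y)\leq u_\nu(x_\nu)+P_\nu\cdot y+C|y|^{\min\{q,2\}}+Ce^{-c/\nu}.$$
Taking $|y|=\nu^2$ and using $|D^2u_\nu|\leq C/\nu$, we get $P_\nu-\nabla u_\nu(x_\nu)\to0$. Passing to the limit for fixed $y$ proves (i).

(ii) Along subsequences, $(u_\nu(x_\nu+\nu y)-u_\nu(x_\nu))/\nu$ converges in $C^2_{\rm loc}(\RR^2)$ to a solution $U$ of $-\Delta U+H(\nabla U)=W(x)$. By (i), $\nabla U$ takes its values in the chord, so $\tau\cdot\nabla U$ is constant. Therefore
$$D^2U=\Delta U\,e\otimes e=-G(e\cdot\nabla U)\,e\otimes e .$$
Finally, differentiating the HJB equation gives $\LL_\nu z_\nu=-e\cdot\nabla f_\nu$, which is bounded near $x$.
\end{proof}

\subsection{Computing the transition costs}

Let $\sigma_y$ be the hitting time of $\bar B(y,\nu)$. For $\eps\in\{1,\frac12,\frac13,\dots\}$ define $\Pi^\eps_\nu(x,y):=\EE_x[e^{-\eps\sigma_y/\nu}]$.

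\begin{lemma}\label{metric}
Along a subsequence, $-\nu\log\Pi_\nu^\eps$ converges uniformly, for each $\eps$, to a function $R^\eps$. It satisfies the triangle inequality and
$$c_\eps|x-y|\leq R^\eps(x,y)\leq C|x-y|,$$
with $C$ independent of $\eps$. Any two points $x,y$ are joined by a curve such that $R^\eps(\gamma(s),\gamma(t))=(t-s)R^\eps(x,y)$ for $s\leq t$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi^\eps_\nu$. In the variable $x/\nu$, the function $\Pi(\cdot,y)$ solves, outside a unit ball, a uniformly elliptic equation with bounded coefficients. It is also bounded below in $B(y,4\nu)$. By Harnack's inequality, $\Pi(x,y)\leq C\Pi(x',y)$ whenever $|x-x'|\leq\nu$. Together with the strong Markov property, this gives
$$\Pi(x,y)\geq ce^{-C|x-y|/\nu},\qquad \Pi(x,y)\geq c\,\Pi(x,w)\Pi(w,y).$$
Compactness, the triangle inequality and the upper bound follow. The lower bound follows from \eqref{exit}.

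Let $x\neq y$. Cover the set $\Sigma:=\{R^\eps(x,\cdot)=R^\eps(x,y)/2\}$ by $O(\nu^{-2})$ balls $B(w_j,\nu)$ with $w_j\in\Sigma$. The process must cross $\Sigma$ to reach $\bar B(y,\nu)$, so $\Pi(x,y)\leq C\sum_j\Pi(x,w_j)\Pi(w_j,y)$. In the limit we find $w$ with $R^\eps(x,w)=R^\eps(w,y)=R^\eps(x,y)/2$. Repeated bisection produces the curve, which is Lipschitz by the lower bound.
\end{proof}

In principle $R^\eps$ could depend on the subsequence. The next result shows that, outside $K$, its infinitesimal form is determined by $u$.

\begin{lemma}\label{ident}
For every admissible pair $(x,\xi)$,
\begin{equation}\label{deriv}
\lim_{s\downarrow0}\frac{R^\eps(x,x+s\xi)}s=\ell^\eps_u(x,\xi).
\end{equation}
Consequently, if $A$ and $E$ are disjoint nonempty compact sets with $K\subset A\cup E$, then $R^\eps(A,E):=\min_{A\times E}R^\eps$ decreases to $S_u(A,E)$ as $\eps\downarrow0$.
\end{lemma}

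\begin{proof}
We begin with a general observation. Suppose that $\Psi_\nu>0$ satisfies $\nu\LL_\nu\Psi_\nu\leq\eps\Psi_\nu$ in a fixed ball $B(x,r)$, and that $\nu\log\Psi_\nu\to\Upsilon$ uniformly there. Stopping at $\min\{\sigma_y,\sigma^r\}$ and using \eqref{exit}, we get
$$\Pi^\eps_\nu(x,y)\leq\Psi_\nu(x)\Big/\min_{\bar B(y,\nu)}\Psi_\nu+4e^{-c_\eps r/\nu}.$$
Hence
\begin{equation}\label{lower}
R^\eps(x,y)\geq\Upsilon(y)-\Upsilon(x)\quad\text{for $y$ close to $x$.}
\end{equation}

\noindent$\bullet$ \emph{Case of a regular point.} Let $b=-\nabla H(\nabla u(x))$ and $\eta>0$. By Lemma \ref{layer}(i), $|b_\nu-b|\leq\eta$ in a fixed ball around $x$, for small $\nu$. Thus \eqref{lower} applies to $\Psi_\nu(y)=e^{\vartheta\cdot y/\nu}$ whenever $|\vartheta|^2+b\cdot\vartheta<\eps$. This gives the lower bound in \eqref{deriv}.

For the upper bound, run the segment from $x$ to $x+s\xi$ at constant speed in time $sT$. By Girsanov's theorem, $X$ stays in any fixed thin tube around this path with probability at least
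$$\exp\big(-[sT(|\xi/T-b|+\eta)^2/4+o(1)]/\nu\big).$$
Cover the end of the tube by balls of radius $\nu$, let $\nu\to0$, and then shrink the tube. For small $s$ we get
$$R^\eps(x,x+s\xi)\leq sT\big(\eps+(|\xi/T-b|+\eta)^2/4\big).$$
Since $\eta$ is arbitrary, minimizing in $T$ gives \eqref{reg}.

\smallskip\noindent$\bullet$ \emph{Case of a shock point.} We may take $\xi=\tau$. Given $\theta$, $\mu$ and $\psi$, let
$$\Upsilon_\nu(y):=(\theta-\mu p_0)\,\tau\cdot(y-x)+\mu u_\nu(y),\qquad \Psi_\nu:=e^{\Upsilon_\nu/\nu}\psi(z_\nu).$$
Then $\nu e^{-\Upsilon_\nu/\nu}\LL_\nu\Psi_\nu$ equals
$$\nu^2|\nabla z_\nu|^2\psi''+\big(2\nu\nabla\Upsilon_\nu\cdot\nabla z_\nu+\nu\LL_\nu z_\nu\big)\psi'+\big(|\nabla\Upsilon_\nu|^2+b_\nu\cdot\nabla\Upsilon_\nu+\mu\nu\Delta u_\nu\big)\psi .$$
By Lemma \ref{layer}, in a small ball around $x$ and for small $\nu$, the function $z_\nu$ is as close as we wish to $[-a,a]$, and the three coefficients are as close as we wish to those of $\A_{\theta,\mu}$ at $z_\nu$.

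If $0<\theta<\theta_\eps$, take $\mu$ and $\psi$ from Lemma \ref{cell}(ii). Then \eqref{lower} applies. The derivative of $u$ at $x$ in the direction $\tau$ is $p_0$, so that of $\Upsilon$ is $\theta$. This proves the lower bound.

If $\theta>\theta_\eps$, take $\mu=0$ and $a',\psi$ from Lemma \ref{cell}(iii). Use coordinates $(y_\tau,y_e)$ centered at $x$, and let
$$O:=\{|y_\tau|<s,\ |y_e|<s,\ |z_\nu|<a'\}.$$
For $s$ small and then $\nu$ small, $\nu\LL_\nu\Psi_\nu\geq\eps\Psi_\nu$ in $O$. Fix $\eta\in\,]0,1[$. If $s$ is small, at the points of the closed square with $\pm y_e\geq\eta s$ the set $D^+u$ is close to $p(\mp a)$. By Lemma \ref{layer}(i), $\mp z_\nu>a'$ at these points for small $\nu$. Hence $O\subset\{|y_e|<\eta s\}$, and $z_\nu$ vanishes at some point $x_\nu$ with $y_\tau=0$ and $|y_e|<\eta s$.

Start $X$ at $x_\nu$ and let $\sigma$ be its exit time from $O$. On $\partial O$, the function $\Psi_\nu$ vanishes except where $y_\tau=\pm s$. The submartingale inequality gives
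$$\psi(0)\leq(\max\psi)\Big(e^{\theta s/\nu}\,\EE_{x_\nu}\big[e^{-\eps\sigma/\nu}\,;\,y_\tau(X_\sigma)=s\big]+e^{-\theta s/\nu}\Big).$$
The last term tends to zero, so the expectation is at least $ce^{-\theta s/\nu}$. Covering the segment $\{y_\tau=s,\ |y_e|\leq\eta s\}$ by balls of radius $\nu$, we obtain $R^\eps(x,x+s\tau)\leq\theta s+C\eta s$. This completes the proof of \eqref{deriv}.

\smallskip
Finally, consider the curves from $A$ to $E$ which meet $A\cup E$ only at their endpoints. For such a curve, $t\mapsto R^\eps(\gamma(0),\gamma(t))$ is Lipschitz. By \eqref{ae}, \eqref{deriv} and the triangle inequality, its derivative is at most $\ell^\eps_u(\gamma,\dot\gamma)$ a.e. The curve given by Lemma \ref{metric} for a minimizing pair in $A\times E$ is of this type, and for it equality holds. Thus $R^\eps(A,E)$ is the infimum of $\int\ell^\eps_u$ over these curves. Likewise $S_u(A,E)$ is the infimum of $\int\ell^0_u$ over them, because $\ell^0_u\geq0$. We conclude by dominated convergence.
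\end{proof}

\subsection{Convergence of the value functions}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Let $q>1$ and assume {\rm(H1)} and {\rm(H2)}. Then \eqref{eik} has exactly one balanced solution $u$ with zero mean, and the following assertions hold as $\nu\downarrow0$.\\
{\rm(i)} $u_\nu\to u$ uniformly, and in $W^{1,s}(\TT^2)$ for every $s<+\infty$.\\
{\rm(ii)} $-\nu\log m_\nu\to S_u(K,\cdot)$ uniformly.
\end{theorem}

\begin{proof}
We work along the subsequence fixed above, and $\PP$ denotes the law of the stationary process. Fix a small $\delta>0$ and let $\sigma$ be the hitting time of the closed $\delta$-neighborhood of $K$. Outside this neighborhood, \eqref{lyap} gives $\LL_\nu u_\nu\leq-c_\delta$. So $\exp(\kappa[u_\nu(X_t)+c_\delta t/2]/\nu)$ is a supermartingale up to $\sigma$ for small $\kappa>0$, and
\begin{equation}\label{return}
\PP_x(\sigma>T')\leq e^{(C-\kappa_\delta T')/\nu}\quad\text{for all $x$ and $T'>0$,}
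\end{equation}
with $\kappa_\delta>0$.

Next, let $x\in K$, $y\in\TT^2$, $R:=R^\eps(x,y)$ and $T:=(R+1)/\eps$. For $x'\in B(x,\nu)$ we have
$$\PP_{x'}(\sigma_y\leq T)\geq\Pi^\eps_\nu(x',y)-e^{-\eps T/\nu}=e^{-(R+o(1))/\nu}.$$
By \eqref{exit}, after $\sigma_y$ the process remains in $B(y,\delta)$ for a fixed time with probability at least $1/2$. We average in time and use $v(x)=0$. This gives $t=t_\nu\leq T+1$ such that
\begin{equation}\label{go}
\PP\big(X_0\in B(x,\nu),\ X_{t}\in B(y,\delta)\big)\geq e^{-(R+o(1))/\nu}.
\end{equation}

\emph{Proof of assertion} (i). Let $A_1$ and $A_2$ be the closed $\delta$-neighborhoods of $K_I$ and $K_{I^c}$. Let $\iota_t\in\{1,2\}$ be the index of the first of these sets visited from time $t$ on. By stationarity,
\begin{equation}\label{flux}
\PP(\iota_0=1,\ \iota_t=2)=\PP(\iota_0=2,\ \iota_t=1).
\end{equation}
Take $x\in K_I$, $y\in K_{I^c}$ and $t$ as in \eqref{go}. Then the left hand side is at least $e^{-(R+o(1))/\nu}$.

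On the event on the right, the process visits $A_2$ before time $t$. It then either visits $A_1$ by time $t+T'$, or avoids $A_1\cup A_2$ during $[t,t+T']$. Cover $A_1$ by balls of radius $\nu$. For every $\eps'$, the right hand side of \eqref{flux} is at most
$$C\nu^{-2}e^{\eps'(T+1+T')/\nu}\sup_{A_2\times A_1}\Pi^{\eps'}_\nu+e^{(C-\kappa_\delta T')/\nu}.$$
Choose $T'$ with $\kappa_\delta T'-C>R$. Letting $\nu\to0$, we obtain
$$R^\eps(x,y)\geq R^{\eps'}(K_{I^c},K_I)-C\delta-\eps'(T+1+T').$$
Let $\eps'\to0$ and then $\delta\to0$, and take the infimum over $x$, $y$ and $\eps$. By Lemma \ref{ident},
$$S_u(K_I,K_{I^c})\geq S_u(K_{I^c},K_I).$$
Exchanging $I$ and $I^c$ gives \eqref{bal}.

Thus every cluster point of $(u_\nu)$ is a balanced solution with zero mean. Such a solution therefore exists, it is unique by Proposition \ref{uniq}, and the whole family converges to it. Moreover
$$\int H(\nabla u_\nu)=\int f_\nu\to\int W=\int H(\nabla u).$$
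So the gradients converge in $L^{q'}$, and then in every $L^s$ because they are bounded.

\emph{Proof of assertion} (ii). Both $v$ and $S_u(K,\cdot)$ vanish on $K$. Let $y\notin K$. Since $X_t$ has density $m_\nu$, \eqref{go} gives $v(y)\leq R^\eps(K,y)+C\delta$. Conversely, the strong Markov property at $\sigma$ gives
$$\PP(X_{T'}\in B(y,\nu))\leq\PP(\sigma>T')+e^{\eps T'/\nu}\sup\{\Pi_\nu^\eps(x',y)\,;\,\operatorname{dist}(x',K)\leq\delta\}.$$
By \eqref{return}, for $T'$ large we get $v(y)\geq R^\eps(K,y)-C\delta-\eps T'$. Let $\eps\to0$ and then $\delta\to0$, and use Lemma \ref{ident}.
\end{proof}

\begin{remark}
If $q=2$, Remark \ref{slide} gives $2S_u(K_i,K_j)=d(K_i,K_j)+c_j-c_i$. The balanced solution is then the one with equal constants $c_i$, in agreement with the Hopf--Cole formula.
\end{remark}

\section{Selection by the finite difference scheme}\label{s4}

In this section $g(m)=m^\alpha$, and $V$ is an even function of the first coordinate, denoted by $s$. We assume that $\{W=0\}\cap[0,\frac12]=[0,s_1]\cup[s_2,\frac12]$ with $0<s_1<s_2<\frac12$, so that there are two islands. The even solutions of \eqref{eik} which depend only on $s$ and have zero mean form a family $U_\zeta$, $\zeta\in[s_1,s_2]$. Here $U_\zeta'=\varrho$ in $]s_1,\zeta[$ and $U_\zeta'=-\varrho$ in $]\zeta,s_2[$. The point $\zeta$ separates the agents moving left from those moving right.

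For $t\geq0$ and $0<r<+\infty$, let
$$\Phi_r(t):=\frac{\log(1+rt)}{\log(1+r)},\qquad\Phi_0(t):=t,\qquad\Phi_{+\infty}(t):=\mathbf 1_{t>0}.$$
For $r\in[0,+\infty]$, let $\zeta_r$ be the unique solution of
\begin{equation}\label{zeta}
\int_{s_1}^{\zeta}\Phi_r(\varrho^{q'-1})\dd s=\int_\zeta^{s_2}\Phi_r(\varrho^{q'-1})\dd s .
\end{equation}
For $u=U_\zeta$, the two costs in \eqref{bal} are the two sides of \eqref{zeta} with $r=0$. Hence Theorem \ref{main} gives $u_\nu\to U_{\zeta_0}$.

For $\nu>0$, the scheme in \cite[Section 2.1]{BKS} has a unique solution $(u^h,m^h,\lambda^h)$, and $m^h>0$ (see \cite{ACD} and \cite[Corollary 2.2]{BKS}). By uniqueness it is even and depends only on the first index. Dropping the superscript, set
$$(Du)_i:=\frac{u_{i+1}-u_i}h,\qquad P_i:=\big((Du)_i^-,(Du)_{i-1}^+\big),\qquad (b_i^+,b_i^-):=|P_i|^{q'-2}P_i .$$
The scheme then reads
\begin{equation}\label{fd}
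\begin{array}{l}
-\nu(\Delta_hu)_i+|P_i|^{q'}/q'=f_i:=V(ih)+\lambda+m_i^\alpha,\\[3pt]
m_i(\nu/h+b_i^+)-m_{i+1}(\nu/h+b_{i+1}^-)\ \text{ is independent of }i,
\end{array}
\end{equation}
with $h\sum m_i=1$ and $\sum u_i=0$.

\begin{theorem}\label{scheme}
Suppose that $h\downarrow0$, $\nu\downarrow0$ and $h/\nu\to r\in[0,+\infty]$. Then $\lambda^h\to\lambda_0$, and $m^h\to m_0$ and $u^h\to U_{\zeta_r}$ uniformly.
\end{theorem}

\begin{proof}
The discrete Lasry--Lions inequality, applied to the solution and its shift by one node, gives $\sum(f_{i+1}-f_i)(m_{i+1}-m_i)\leq0$. Summing by parts in the term containing $V$, we get
$$\sum_i(m_{i+1}^\alpha-m_i^\alpha)(m_{i+1}-m_i)\leq Ch .$$
So $m^{(\alpha+1)/2}$ is bounded in the discrete $H^1$ norm, and $m^h$ is bounded and equicontinuous. The first equation of \eqref{fd} at the extrema of $u$ bounds $\lambda$. The same equation bounds $Du$, because $(\Delta_hu)_i\leq0$ when $(Du)_{i-1}$ is maximal or $(Du)_i$ is minimal.

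Let $(\bar u,\bar m,\bar\lambda)$ be a uniform limit along a subsequence. The scheme is monotone and consistent, so $\bar u$ is a viscosity solution of $H(\bar u')=\bar f:=V+\bar\lambda+\bar m^\alpha$ (see \cite{BS}). In particular $\bar f\geq0$. The two equations in \eqref{fd} give $\sum m_if_i=-\sum m_i|P_i|^{q'}/q\leq0$, whence $\bar m\bar f=0$. This forces $\bar\lambda=\lambda_0$, $\bar m=m_0$ and $\bar u=U_\zeta$ for some $\zeta$.

View $P$ as a step function. Any weak limit $(P^1,P^2)$ has nonnegative components with $P^2-P^1=\bar u'$. Summing the first equation of \eqref{fd} gives $\int|P|^{q'}\to q'\int W=\int|\bar u'|^{q'}$. Hence the weak limit is $((\bar u')^-,(\bar u')^+)$, and the convergence is strong in $L^{q'}$.

By evenness, the constant in the second line of \eqref{fd} is zero. With $r_h:=h/\nu$, this means that
$$\frac{h}{\log(1+r_h)}\log\frac{m_{i+1}}{m_i}=h\big(\Phi_{r_h}(b_i^+)-\Phi_{r_h}(b_{i+1}^-)\big).$$
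Sum over the nodes in $[s_1-\delta,s_2+\delta]$. The left hand side tends to zero, since $h/\log(1+r_h)\leq h+\nu$ and $m_0>0$ at both ends. On the right, $0\leq\Phi_{r_h}(t)\leq\max\{1,t\}$, so the nodes outside $[s_1,s_2]$ contribute $O(\delta)$.

On $]s_1,\zeta[$, we have $b_i^+=0$ outside a set of vanishing measure, and $b^-_{i+1}\to\varrho^{q'-1}$ in measure. On $]\zeta,s_2[$ the roles are exchanged. Also $\Phi_{r_h}\to\Phi_r$ locally uniformly in $]0,+\infty[$. Passing to the limit and letting $\delta\to0$, we obtain \eqref{zeta}. Thus $\zeta=\zeta_r$.
\end{proof}

\begin{corollary}
Suppose that $\zeta_0\neq(s_1+s_2)/2$, as happens if $W(s_1+t)>W(s_2-t)$ for $0<t<(s_2-s_1)/2$. Then $\lim u^h\neq\lim u_\nu$ for $r=+\infty$, and for every $r$ outside a discrete subset of $]0,+\infty[$. Between $\zeta_0$ and $\zeta_r$ the two limit feedbacks point in opposite directions.
\end{corollary}

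\begin{proof}
We have $\zeta_{+\infty}=(s_1+s_2)/2$. The difference of the two sides of \eqref{zeta} at $\zeta=\zeta_0$ is real analytic in $r\in\,]0,+\infty[$. It tends to $2\zeta_0-s_1-s_2\neq0$ as $r\to+\infty$, so its zeros are isolated.
\end{proof}

\paragraph{Concluding remarks.} We have shown that vanishing viscosity selects a unique value function in \eqref{mfg}, and that the upwind scheme may select another one unless $h/\nu\to0$. Dimension two is used twice: in the uniform bound for $m_\nu$, and in \eqref{ae}. In dimension three a curve can follow a line where several shock surfaces meet, and we do not know whether the limit always exists. We have not treated the density constraints of \cite{BKS}, nor the selection rule of the scheme for fully two dimensional data.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\subsection*{Proof of Proposition \ref{apriori}}

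Recall the inequality of Lasry and Lions \cite{LL07}. If two classical solutions, possibly with different data, have HJB right hand sides $f$ and $\tilde f$, then
\begin{equation}\label{mono}
\int(f-\tilde f)(m-\tilde m)\leq0,
\end{equation}
with equality only if their value functions have the same gradient. This gives uniqueness.

Let $M:=\max m_0+2$. Modify $g$ on $]M,+\infty[$ so that $g$ and $mg'(m)$ are bounded, keeping $g$ of class $C^2$ and $g'>0$. It is enough to prove the proposition for the modified coupling, and to show that $m_\nu<M$ for small $\nu$. For a bounded coupling there is a solution with $u_\nu\in W^{2,s}$ and $0<m_\nu\in W^{1,s}$ for all $s<+\infty$ (see \cite{LL07,BF}). Schauder theory gives the stated regularity. Below, $\delta>0$ is an exponent which may decrease from line to line.

\smallskip\noindent\emph{Gradient bounds.} The maximum principle bounds $\lambda_\nu$, and hence $f_\nu$. We use the following interior estimate (see \cite[Theorem A.1]{LL89} and \cite[Section 2]{CC}): if $|-\Delta U+H(\nabla U)|\leq C_0$ in $B(0,2)$, then $|\nabla U|\leq C(C_0,q)$ in $B(0,1)$. Applied to $U(y)=u_\nu(x+\nu y)/\nu$, it gives $|\nabla u_\nu|\leq C$. By $W^{2,s}$ estimates, $\nabla U$ is then uniformly H\"older continuous.

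Harnack's inequality and the $C^{1,\beta}$ estimate for the rescaled FP equation yield $\nu|\nabla m_\nu|\leq Cm_\nu$. So $\nu|\nabla f_\nu|\leq C$, and Schauder's estimate bounds $\nabla U$ in $C^{1,\beta}$.

\smallskip\noindent\emph{Convergence with a rate.} Integrating \eqref{lyap} with $\phi=0$ against $m_\nu$ gives $\int m_\nu f_\nu\leq0$. The function $m_0$ is H\"older continuous. Testing the HJB equation with its mollification at scale $\sqrt\nu$ gives $\int m_0f_\nu\geq-C\nu^\delta$. Since $m_0W=0$ and $m_\nu W\geq0$, we obtain
$$\int(g(m_\nu)-g(m_0))(m_\nu-m_0)=\int(f_\nu-W)(m_\nu-m_0)\leq C\nu^\delta .$$
By (H1), $|g(m_\nu)-g(m_0)|\geq c\min\{|m_\nu-m_0|,1\}^{\max\{\alpha,1\}}$. Therefore
\begin{equation}\label{rate}
\|m_\nu-m_0\|_{L^1}\leq C\nu^\delta .
\end{equation}
Both $\int m_\nu f_\nu$ and $\int m_0f_\nu$ now equal $\lambda_\nu-\lambda_0+o(1)$. Hence $\lambda_\nu\to\lambda_0$.

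\smallskip\noindent\emph{The bound $m_\nu<M$.} Apply \eqref{mono} to the solution and its translates, and let the translation tend to zero. We get $\int\nabla f_\nu\cdot\nabla m_\nu\leq0$. With $\Gamma(t):=\int_0^t\sqrt{g'}$, this reads
\begin{equation}\label{h1}
\int|\nabla\Gamma(m_\nu)|^2\leq\int m_\nu\Delta V\leq\int m_0\Delta V+C\nu^\delta .
\end{equation}
We claim that $\hat m:=\min\{m_\nu,M-1\}$ already uses almost all of this energy. For $\eta\in\,]0,1[$, let $\chi:[0,+\infty[\,\to[0,1]$ vanish on $[0,\eta]$, equal $1$ on $[2\eta,+\infty[$, and be affine in between. Set
$$Y:=\chi(m_0)\nabla\Gamma(m_0)=-\chi(m_0)\,g'(m_0)^{-1/2}\,\nabla V .$$
By (H1), $|\operatorname{div}Y|\leq C\eta^{-l}$ for some $l>0$. We use $|\nabla\Gamma(\hat m)|^2\geq2Y\cdot\nabla\Gamma(\hat m)-|Y|^2$, the H\"older continuity of $\Gamma$ on $[0,M]$, and \eqref{rate}. They give
\begin{align*}
\int|\nabla\Gamma(\hat m)|^2&\geq\int(2\chi-\chi^2)(m_0)\,|\nabla\Gamma(m_0)|^2-2\int(\Gamma(\hat m)-\Gamma(m_0))\operatorname{div}Y\\
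&\geq-\int\nabla V\cdot\nabla(m_0-2\eta)^+-C\eta^{-l}\nu^\delta\ \geq\ \int m_0\Delta V-C\eta-C\eta^{-l}\nu^\delta .
\end{align*}
Take for $\eta$ a small power of $\nu$ and subtract this from \eqref{h1}. Since $g'\geq c$ on $[M-1,M]$, the function $\varphi:=(\min\{m_\nu,M\}-M+1)^+$ satisfies
$$\|\nabla\varphi\|_{L^2}+\|\varphi\|_{L^1}\leq C\nu^\delta,\qquad |\nabla\varphi|\leq C/\nu .$$
We conclude with a logarithmic interpolation in the spirit of \cite{BG}. In the inequality
$$\varphi(x)\leq\|\varphi\|_{L^1}+C\int\frac{|\nabla\varphi(y)|}{|x-y|}\dd y,$$
split the integral at $|x-y|=\nu^2$. We obtain $\max\varphi\leq C\nu^\delta|\log\nu|^{1/2}+C\nu$, which is less than $1$ for small $\nu$. Thus $m_\nu<M$, and the proof is complete. \qed

\end{document}
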